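\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Optimal Mechanisms for a Poissonian Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical, risk-neutral agents who control the Poisson intensity of reaching a goal, at a hidden power cost and without discounting. A principal with a given expected budget minimizes the expected time until $k$ of them succeed. Nutz and Zhang found the best rank-based reward for quadratic cost. We solve the problem explicitly, for all $N$ and $k$, over all mechanisms with nonnegative payments, including history-dependent and discriminatory prizes, lotteries and private feedback. The optimal efforts are unique. They treat all agents equally and require each agent to know how many rivals have succeeded. For $k<N$, the best rank-based reward is strictly suboptimal, but only by a factor $1+O(1/N)$ if $k/N$ stays away from one, and by at most $4/\pi$ for quadratic cost. Within symmetric equilibria, it is exactly minimax among the rules that divide a fixed purse according to the first $k$ arrivals, when these are recorded on an unknown clock. For a class of smooth convex costs, we also determine which features of the optimal mean field reward persist.
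\end{abstract}

\section{Introduction}\label{se:intro}

This paper solves a principal--agent problem for a research race without restricting the form of the contest. The race is the one introduced by Nutz and Zhang~\cite{NZ}. Each of $N$ agents privately chooses an effort $\lambda$, pays the flow cost $c\lambda^{2}$, and reaches a goal (``arrives'') with intensity $\lambda$. The agents are risk-neutral and do not discount. A principal with budget $K$ wants to minimize the expected time $ET$ of the $k$-th arrival. In the body of the paper, the cost is any power $p>1$ of the effort, and the principal may also value the earlier arrivals.

In~\cite{NZ}, the principal attaches a prize to each rank and all arrivals are public. She could do much more. Prizes could depend on time, on names or on later events. She could keep some agents in reserve, dismiss others at random, or tell each agent a different part of the news. We ask what she can achieve with all these instruments, provided that payments are nonnegative and their expected sum is at most $K$. The answer (Theorem~\ref{th:main}) is
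\begin{equation}\label{eq:intro}
  \min ET=\frac cK\left(\sum_{n=0}^{k-1}\frac{E\sqrt{1+1/U_n}}{\sqrt{N-n}}\right)^{2},\qquad U_n\sim\mathrm{Beta}(N-n,n+1).
\end{equation}
The minimum is attained by announcing every arrival and posting an explicit prize that decays between arrivals. Moreover, every optimal mechanism induces the same efforts. All remaining agents work equally hard, and their effort jumps up whenever a rival arrives. Thus, the principal cannot gain by discriminating, and she cannot afford to hide the state of the race.

The main difficulty is to rule out unequal treatment. An agent who has worked for long without success is expensive to motivate, because any prize offered now would have tempted him to wait earlier on. If the principal pushes one agent and he succeeds, she is left with rested, inexpensive agents. This works against the convexity of the cost, which favors equal efforts. Our proof first bounds the rent of each agent using a one-parameter family of deviations that is available under any information structure. We then charge the cost of delay to the individual agents in proportion to certain likelihood ratios. This leads to a stochastic scheduling problem in which it is optimal to serve the agent who has worked least, and the resulting lower bound is tight.

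For $k<N$, the optimal value found in~\cite{NZ} is~\eqref{eq:intro} with the expectation moved under the square root. The loss from using ranks is therefore a Jensen gap. It is strictly positive, but the ratio of the two values is at most $4/\pi$, and it is $1+O(1/N)$ if $k/N$ stays away from one (Theorem~\ref{th:ranks}). The gap is not due to the budget being imposed in expectation: a mechanism that spends exactly $K$ comes within a factor $1+O(1/N^2)$ of~\eqref{eq:intro}. The gap does rely on a trustworthy clock. If arrivals are recorded on an unknown time scale, then no rule dividing $K$ on the basis of the first $k$ arrivals has a better guarantee, in symmetric equilibria, than the scheme of~\cite{NZ} (Theorem~\ref{th:clock}).

Nutz and Zhang ask whether the shape of their mean field reward survives changes to the model. Theorem~\ref{th:mf} answers this for changes in the cost function, within a class of smooth convex costs. A rank-based reward remains optimal among all mechanisms, and it always jumps to zero at the target rank. Its monotonicity is not universal: the reward decreases precisely where $\lambda f''(\lambda)$ increases at the equilibrium effort, $f$ being the cost function.

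\subsection{Literature}

The closest work is~\cite{NZ}. Related rank-based models were studied by Bayraktar, Cvitani\'c and Zhang~\cite{BCZ} for Brownian progress, where a uniform prize with a cut-off is optimal, and by Yu, Zhang and Zhou~\cite{YZZ} for teams. These papers take the rank-based form as given. Whether that form is justified is a classical question for static contests; see Lazear and Rosen~\cite{LR}, Holmstr\"om~\cite{H} and Green and Stokey~\cite{GS}. The last of these shows that tournaments approximate optimal individual contracts in large populations.

For a single agent with Poisson success and convex cost, Mason and V\"alim\"aki~\cite{MV} show that the incentive to postpone effort leads to a declining reward. The same force is behind our Lemma~\ref{le:rent}. Its proof views the agent as choosing a distribution, as in Georgiadis, Ravid and Szentes~\cite{GRS}. For several agents, Ely, Georgiadis, Khorasani and Rayo~\cite{EGKR} optimize over prize, termination and feedback rules when effort is bounded and its cost is linear. Halac, Kartik and Liu~\cite{HKL} and Bimpikis, Ehsani and Mostagir~\cite{BEM} study contests in which agents learn about feasibility, and there it can pay to withhold information. Our model has no learning. On the other hand, its strictly convex cost leaves rents to the agents and makes the allocation of effort among them a nontrivial control problem. We are not aware of an earlier solution over all mechanisms for such a race with $N\ge2$.

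Serving the job with the least attained service is a well-known scheduling rule, and interchange arguments are standard in that field; see the survey~\cite{NW}. In Proposition~\ref{pr:sched} the cost of serving one job depends on the state of all the others, and we give a direct proof. Theorem~\ref{th:clock} is a worst-case justification of a simple contract in the spirit of Carroll~\cite{C}. The use of Ramsey's theorem to reduce numerical rules to ordinal ones is borrowed from Moran, Snir and Manber~\cite{MSM} and Correa, D\"utting, Fischer and Schewior~\cite{CDFS}; a similar approximation appears in Yu and Chow~\cite{YC}. The additional step here is to control the agents' equilibrium response.

Section~\ref{se:model} defines mechanisms and bounds the agents' rents. The principal's problem is solved in Section~\ref{se:principal}, and Section~\ref{se:ranks} compares the solution with rank-based rewards. Section~\ref{se:mf} treats general costs in the mean field. All proofs are in Appendix~\ref{se:proofs}.

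\section{$N$-Player Mechanisms}\label{se:model}

Let $Z^1,\dots,Z^N$ be independent exponential random variables with unit rate. Their order statistics are $Z_{(1)}<\dots<Z_{(N)}$, and $Z_{(0)}=0$. Let $\xi$ be an independent random element that collects the randomization devices of all parties.

An \emph{effort rule} for agent $i$ is a measurable function $\lambda^i_t\ge0$ of the time $t$, of $\xi$, and of the names and times of the arrivals strictly before $t$. We assume that the cumulative effort $X^i_t=\int_0^t\lambda^i_s\,ds$ is finite along every history. Given such rules, the arrival times
\[
  \tau^i=\inf\{t:\,X^i_t\ge Z^i\}\in(0,\infty]
\]
are constructed one after the other. Agent $i$ is \emph{active} until $\tau^i$, and $n_t$ denotes the number of arrivals before $t$. We allow $\lambda^i_t>0$ after $\tau^i$, as an agent may not have been told about his own success. A \emph{payment rule} is a measurable function $P^i\ge0$ of $(\xi,\tau^1,\dots,\tau^N)$. The payoff of agent $i$ is
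\[
  J^i=E\left[P^i-\int_0^\infty f_{n_t}(\lambda^i_t)\,dt\right],
\]
where each $f_n:\R_+\to\R_+$ is convex and continuously differentiable with $f_n(0)=0$. The dependence on $n$ allows earlier results to make research cheaper.

Consider any game designed by the principal, with any communication, in which arrivals are the only evidence of effort. A Nash equilibrium of that game induces effort and payment rules as above. Whatever he observes, agent $i$ can send his equilibrium messages, keep track of the effort $\lambda^i$ he is supposed to exert and of its integral $X^i$, and in fact exert
\begin{equation}\label{eq:dev}
  \lambda^{i,\eps}_t=\frac{1-\eps}{1-\eps+\eps e^{X^i_t}}\,\lambda^i_t,\qquad \eps\in(0,1].
\end{equation}
Hence, the following definition covers all equilibria of all such games that have finite expected payments.

\begin{definition}\label{de:mech}
A \emph{mechanism} is a family $(\lambda^i,P^i)_{i\le N}$ of effort and payment rules with $EP^i<\infty$ such that no agent gains from a unilateral deviation of the form~\eqref{eq:dev}.
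\end{definition}

Our lower bounds over all mechanisms use only this weak requirement. The mechanisms that we construct satisfy a much stronger one. They are \emph{public equilibria}, meaning that no agent gains by switching to any other effort rule, even one that uses $\xi$ and all past arrivals.

\begin{lemma}\label{le:rent}
Let $H_n(\lambda)=\lambda f_n'(\lambda)-f_n(\lambda)$. In any mechanism,
\[
  J^i\ge E\int_0^{\tau^i}e^{X^i_t}H_{n_t}(\lambda^i_t)\,dt,\qquad 1\le i\le N.
\]
\end{lemma}

Thus, the principal must pay a rent on top of the cost of effort, and the rent for current effort grows exponentially with the effort already spent.

\section{$N$-Player Principal--Agent Problem}\label{se:principal}

In this section and the next, $f_n(\lambda)=c_n\lambda^p$ with $c_n>0$ and $p>1$. We write
\[
  q=1-1/p,\qquad a(x)=1+(p-1)e^{x}.
\]
By Lemma~\ref{le:rent}, the effort of an active agent costs the principal at least $c_{n_t}a(X^i_t)(\lambda^i_t)^p$ per unit of time, in expectation.

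Fix $k\in\{1,\dots,N\}$, a budget $K>0$ and weights $w_0,\dots,w_{k-1}>0$. Let $T_n$ be the time of the $n$-th arrival and $T=T_k$. The principal minimizes the \emph{delay}
\[
  D=E\int_0^Tw_{n_t}\,dt\qquad\text{over all mechanisms with}\qquad\sum_{i=1}^NEP^i\le K.
\]
Our standing assumption is that
\begin{equation}\label{eq:b}
  b_n:=c_n^{1/p}w_n^{q}\quad\text{satisfies}\quad b_0\ge b_1\ge\dots\ge b_{k-1},
\end{equation}
and we set $b_n=0$ for $n\ge k$. If $c_n$ is nonincreasing, this covers $D=ET$ and any positive combination of $ET_1,\dots,ET_k$.

To state the solution, let
\begin{equation}\label{eq:C}
  C=\sum_{n=0}^{k-1}\frac{b_n}{(N-n)^{q}}\,E\big[a(Z_{(n+1)})^{1/p}\big].
\end{equation}
For $n<k$ and $y\ge0$, define
\begin{align}
  h_n(y)&=\frac KC\,\frac{b_n}{[(N-n)a(y)]^{q}},\qquad
  \lambda_n(y)=\left(\frac{h_n(y)}{c_n}\right)^{1/(p-1)},\label{eq:h}\\
  V_n(y)&=(p-1)\int_0^\infty E\big[h_{n+\nu_n(z)}(y+z)\big]\,dz,\label{eq:V}\\
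  R_{n+1}(y)&=V_n(y)+p\,h_n(y),\label{eq:R}
\end{align}
where $\nu_n(z)$ is binomial with parameters $N-n-1$ and $1-e^{-z}$. These functions are set to zero for $n\ge k$. The \emph{index} $Y$ is the solution of
\[
  dY_t=\lambda_{n_t}(Y_t)\,dt,\qquad Y_0=0.
\]
It can be computed from the arrival times alone.

\begin{theorem}\label{th:main}
Let $f_n(\lambda)=c_n\lambda^p$ and let~\eqref{eq:b} hold. The minimal delay over all mechanisms with expected payments at most $K$ is
\[
  D^*=\left(C^p/K\right)^{1/(p-1)}.
\]
\begin{enumerate}
\item The minimum is attained by paying $R_n(Y_{T_n})$ for the $n$-th arrival, $n\le k$, and nothing otherwise. With these payments, the efforts
\begin{equation}\label{eq:opt}
  \lambda^i_t=\lambda_{n_t}(Y_t)\1_{\{t\le\tau^i\}}
\end{equation}
form a public equilibrium. This remains true if agents can conceal an arrival and claim it later.
\item In every optimal mechanism, \eqref{eq:opt} holds almost surely for almost all $t$ and all $i$.
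\end{enumerate}
\end{theorem}

Formula~\eqref{eq:intro} follows since $e^{-Z_{(n+1)}}\sim\mathrm{Beta}(N-n,n+1)$. In equilibrium, $Y$ is the cumulative effort of each active agent and $V_n(Y)$ is his continuation value.

\begin{remark}
Suppose that $c_n$ and $w_n$ are constant. Then $\lambda_n(y)$ is proportional to $[(N-n)a(y)]^{-1/p}$, so effort decays between arrivals and jumps up at each arrival before the $k$-th. By~(ii), an active agent can recover $n_t$ from his own effort, for almost all $t<T$. In this sense every optimal mechanism is transparent. Note also that $D^*$ is the same whether arrivals are seen by everybody, only by the principal, or only by the successful agent (who can prove his success). Indeed, the lower bound covers all three cases, and the mechanism in~(i) can be run in each of them.
\end{remark}

The core of the lower bound is the following inequality, in which incentives play no role. Let $L_t=\sum_{i\text{ active}}e^{X^i_t}$.

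\begin{proposition}\label{pr:sched}
Let~\eqref{eq:b} hold. For any effort rules such that $T<\infty$ a.s.,
\[
  E\int_0^Tb_{n_t}\sum_{i\text{ active}}a(X^i_t)^{1/p}\left(\frac{e^{X^i_t}}{L_t}\right)^{q}\lambda^i_t\,dt\ \ge\ C.
\]
\end{proposition}

The fraction $e^{X^i_t}/L_t$ is the share of the delay that we charge to agent $i$. These shares sum to one, so H\"older's inequality and Lemma~\ref{le:rent} bound the left-hand side by $K^{1/p}D^q$ for any mechanism within the budget.

\section{Rank-Based Rewards}\label{se:ranks}

\subsection{The Loss from Using Ranks}

We now connect the optimal mechanism to a rank-based one through a sequence of mechanisms $\cM_j$, where $\cM_j$ ignores time until the $j$-th arrival. Fix $0\le j\le\min(k,N-1)$ and set
\[
  \bar a_n=1+\frac{(p-1)N}{N-n-1},\qquad
  a_n(y)=\begin{cases}\bar a_n,&n<j,\\[.2em] 1+\frac{(p-1)N}{N-j}\,e^{y},&n\ge j,\end{cases}
\]
\[
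  C_j=\sum_{n=0}^{k-1}\frac{b_n}{(N-n)^q}\,E\Big[a_n\big((Z_{(n+1)}-Z_{(j)})^+\big)^{1/p}\Big],\qquad D_j=\left(C_j^p/K\right)^{1/(p-1)}.
\]
The mechanism $\cM_j$ is that of Theorem~\ref{th:main}(i) with three changes. We replace $(a,C)$ by $(a_n,C_j)$ in~\eqref{eq:h}. We keep $Y_t=0$ until $T_j$. For $n<j$, we replace~\eqref{eq:V} by the constant
\[
  V_n=V_{n+1}(0)+\frac{(p-1)h_n}{N-n-1}.
\]
Then $\cM_0$ is the optimal mechanism. If $k<N$, then $\cM_k$ pays the fixed prizes
\[
  R_{n+1}=p\,h_n+(p-1)\sum_{l=n}^{k-1}\frac{h_l}{N-l-1},\qquad h_n=\frac{K}{C_k}\frac{b_n}{[(N-n)\bar a_n]^q}.
\]
For $p=2$ and $w_n\equiv1$, this is the optimal reward scheme of~\cite[Theorem~4.3]{NZ}.

\begin{theorem}\label{th:ranks}
In the setting of Theorem~\ref{th:main}, let $1\le j\le\min(k,N-1)$.
\begin{enumerate}
\item $\cM_j$ is a public equilibrium with expected payments $K$ and delay $D_j$. If $j=k$, its prizes are nonincreasing in the rank.
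\item We have $D^*=D_0<D_1<\dots<D_j$ and
\[
  D_j\le D^*\exp\left(\frac{j}{pN(N-j)}\right).
\]
If $p=2$, then also $D_j\le\frac4\pi D^*$.
\item The efforts of $\cM_j$ also form a public equilibrium for suitable payments satisfying $\sum_iP^i=K$ almost surely.
\end{enumerate}
\end{theorem}

In~(iii), each winner receives a share of the purse, which is diluted when further winners arrive. Taking $j=1$, we see that imposing the budget almost surely raises the minimal delay by a factor of at most $\exp(1/(pN(N-1)))$. We do not determine the exact optimum under that constraint. However, $D_1<D_k$ shows that it is not attained by $\cM_k$ when $2\le k<N$.

\subsection{Optimality under an Unknown Clock}

Suppose that payments can only be based on recorded times, for instance the dates assigned by an office that handles submissions in order but at a speed unknown to the principal. A \emph{clock} is an increasing homeomorphism $g$ of $\R_+$, and an arrival at time $t$ is recorded as $g(t)$. The delay is still measured in true time.

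A \emph{contract} is a Borel function $W(\sigma;t_1,\dots,t_k)$ of the ordered list $\sigma$ of the first $k$ agents to arrive and of their recorded times, with values in $\{x\in\R_+^N:\sum_ix_i\le K\}$. Under the clock $g$, the payments are
\[
  (P^1,\dots,P^N)=W(\sigma;g(T_1),\dots,g(T_k))\1_{\{T<\infty\}}.
\]
The agents know $g$. A public equilibrium is \emph{symmetric} if all active agents use a common effort $\lambda_t$ until $T$, and nobody works after arriving or after $T$. The common effort may depend on $\xi$ and on the entire history.

\begin{theorem}\label{th:clock}
In the setting of Theorem~\ref{th:main}, let $k<N$. For every contract and every $\eps>0$, there is a clock under which every symmetric equilibrium has delay at least $D_k-\eps$. The rank-based prizes of $\cM_k$ yield a symmetric equilibrium with delay $D_k$ under every clock.
\end{theorem}

No continuity of the contract is assumed. It may, for example, compare the gaps between successive arrivals at arbitrarily small scales. Unlike Theorem~\ref{th:main}, this result makes no claim about asymmetric equilibria.

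\section{Mean Field Problem with General Cost}\label{se:mf}

Fix a target proportion $\alpha\in(0,1)$ and a deadline $\bar T>0$. Let $f_n\equiv f$, where $f\in C^1[0,\infty)\cap C^3(0,\infty)$ satisfies
\begin{equation}\label{eq:f}
\begin{gathered}
  f(0)=f'(0)=0,\qquad f''>0,\qquad f'(\infty)=\infty,\\
  \gamma(\lambda):=\frac{\lambda f'''(\lambda)}{f''(\lambda)}>\alpha-2.
\end{gathered}
\end{equation}
This includes all powers $p>1$, for which $\gamma\equiv p-2$. We write $H=\lambda f'-f$.

In the mean field game of~\cite{NZ}, an agent arriving at time $t$ receives $R(\rho(t))$, where $\rho(t)$ is the proportion that has arrived. A feedback effort $\lambda(r)$ is an equilibrium if $t\mapsto\lambda(\rho(t))$ is optimal for a single agent when $\rho'=\lambda(\rho)(1-\rho)$ and $\rho(0)=0$. Here we take arrivals to be observed when they occur, and we do not require $R$ to be monotone.

\begin{theorem}\label{th:mf}
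Let~\eqref{eq:f} hold. There are a unique $\kappa>0$ and a unique function $\lambda^*:[0,\alpha]\to(0,\infty)$ such that
\[
  \lambda^*(r)^2f''(\lambda^*(r))-rH(\lambda^*(r))=\kappa,\qquad \int_0^\alpha\frac{dr}{(1-r)\lambda^*(r)}=\bar T.
\]
Define
\[
  R^*(r)=\left\{f'(\lambda^*(r))+\int_r^\alpha\frac{H(\lambda^*(s))}{(1-s)\lambda^*(s)}\,ds\right\}\1_{[0,\alpha)}(r),\qquad B=\int_0^1R^*(r)\,dr.
\]
\begin{enumerate}
\item For any $N$, a mechanism in which the expected proportion of arrivals by $\bar T$ is at least $\alpha$ has expected payments of at least $B$ per capita. Any earlier deadline requires strictly more.
\item In the mean field game with reward $R^*$, the effort $\lambda^*\1_{[0,\alpha)}$ is an equilibrium, and $\rho(\bar T)=\alpha$.
\item We have $R^*(\alpha-)>0$. For $r<\alpha$ and $\lambda=\lambda^*(r)$,
\begin{equation}\label{eq:slope}
  \frac{dR^*}{dr}(r)=-\frac{H(\lambda)}{\lambda}\,\frac{1+\gamma(\lambda)}{(1-r)(2-r+\gamma(\lambda))}.
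\end{equation}
\end{enumerate}
\end{theorem}

The cut-off and the jump found in~\cite{NZ} thus persist for all costs satisfying~\eqref{eq:f}. As $(\lambda f'')'=(1+\gamma)f''$, the slope of $R^*$ has the sign of $-(\lambda f'')'$. For a power cost, $\lambda^*$ is proportional to $(p-r)^{-1/p}$, and~\eqref{eq:slope} shows that $R^*$ is strictly decreasing and concave on $[0,\alpha)$. The borderline $\gamma=-1$ is the curvature of the entropy $\lambda\log\lambda$. This is consistent with the uniform prize of~\cite{BCZ}, where the quadratic cost of a Brownian drift is a relative entropy.

\begin{example}\label{ex:shape}
Let $0\le\delta<1-\alpha$, $s=1/(1-\alpha-\delta)$ and $\lambda_0=-\log(1-\alpha)/\bar T$. Specify $f$ through a continuous $\gamma\ge-1-\delta$ that vanishes near $0$ and $\infty$ and equals $-1-\delta$ on $[\lambda_0e^{-s},\lambda_0e^{s}]$. Then $R^*$ is constant on $[0,\alpha)$ if $\delta=0$, and strictly increasing there if $\delta>0$.
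\end{example}

\appendix
\section{Proofs}\label{se:proofs}

\subsection{Proofs for Section~\ref{se:model}}

Fix an agent $i$. A hat indicates that a process is evaluated along the history in which $i$ never arrives and the others follow their rules. That history is a function of $(\xi,Z^{-i})$, and it agrees with the actual one until $\tau^i$. Given $(\xi,Z^{-i})$, the survival function of $\tau^i$ is therefore $S_t=\exp(-\hat X^i_t)$. Hence, for any nonnegative function $F_t$ of $t$, $\xi$ and the history before $t$,
\begin{equation}\label{eq:basic}
  E\int_0^{\tau^i}F_t\,dt=E\int_0^\infty S_t\hat F_t\,dt,\qquad
  E\int_0^{\tau^i}F_t\lambda^i_t\,dt=E[F_{\tau^i};\,\tau^i<\infty].
\end{equation}
Moreover, the vector of all arrival times is a function of $(\xi,Z^{-i},\tau^i)$, and this function does not depend on the effort rule of agent $i$.

\begin{proof}[Proof of Lemma~\ref{le:rent}.]
The deviation $\eps=1$ shows that $J^i\ge0$, so the expected cost of effort is finite. Under~\eqref{eq:dev}, the conditional survival function of $\tau^i$ is
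\[
  S^\eps_t=\eps+(1-\eps)S_t,
\]
since the hazard rate of $S^\eps$ is $\hat\lambda^{i,\eps}$. The law of $(\xi,\tau^1,\dots,\tau^N)$ is thus a mixture. With weight $1-\eps$ it is the original law, and with weight $\eps$ agent $i$ never arrives.

Let $\Pi=E[P^i-\int_{\tau^i}^\infty f_{n_t}(\lambda^i_t)\,dt]$. As $P^i\ge0$ and $\lambda^{i,\eps}\le\lambda^i$, the deviation yields at least $(1-\eps)\Pi-E\int_0^\infty\Gamma_t(\eps)\,dt$, where
\[
  \Gamma_t(\eps)=S^\eps_t\,f_{\hat n_t}\!\left(\frac{(1-\eps)S_t\hat\lambda^i_t}{S^\eps_t}\right).
\]
Since $J^i=\Pi-E\int_0^\infty\Gamma_t(0)\,dt$, it follows that
\[
  \Pi\ge E\int_0^\infty\frac{\Gamma_t(0)-\Gamma_t(\eps)}{\eps}\,dt.
\]
The map $(s,u)\mapsto sf_n(u/s)$ is convex, so $\Gamma_t$ is convex, and $\Gamma_t(1)=0$. The difference quotient is therefore nonnegative and increases as $\eps\downarrow0$. Its limit is $-\Gamma_t'(0)=\Gamma_t(0)+H_{\hat n_t}(\hat\lambda^i_t)$. Monotone convergence gives $J^i\ge E\int_0^\infty H_{\hat n_t}(\hat\lambda^i_t)\,dt$, which is the claim by~\eqref{eq:basic}.
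\end{proof}

\subsection{Proofs for Section~\ref{se:principal}}

\begin{proof}[Proof of Proposition~\ref{pr:sched}.]
A state is a point $x\in(\R_+\cup\{\dagger\})^N$, where $x_i=\dagger$ means that $i$ has arrived, and otherwise $x_i$ is his cumulative effort. An inequality involving $x_i$ is understood to include that $i$ is active. Let $n$ be the number of arrived agents, $\ell_i=e^{x_i}$ and $L=\sum_{i\text{ active}}\ell_i$. We write $x^{i,z}$ for the state $x$ with $x_i$ replaced by $z$. For active $i$, set
\begin{gather*}
  u_i(x)=b_n\,\beta(\ell_i)L^{-q},\qquad \beta(\ell)=(1+(p-1)\ell)^{1/p}\ell^{q},\\
  \cA_iF(x)=\partial_iF(x)+F(x^{i,\dagger})-F(x).
\end{gather*}
If $x_i=\dagger$, set $u_i(x)=\cA_iF(x)=0$. With $\mathbf X_t$ denoting the state process, we must show that $E\int_0^\infty\sum_iu_i(\mathbf X_t)\lambda^i_t\,dt\ge C$.

\medskip
\emph{Step 1: Interchange inequality.} We claim that
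\begin{equation}\label{eq:inter}
  \cA_iu_j(x)\ge\cA_ju_i(x)\qquad\text{if }x_i>x_j.
\end{equation}
A direct calculation gives
\begin{align*}
  \cA_iu_j(x)&=\beta(\ell_j)\big[b_{n+1}(L-\ell_i)^{-q}-b_n(L^{-q}+q\ell_iL^{-q-1})\big]\\
  &=\beta(\ell_i)\beta(\ell_j)\Phi(\ell_i),
\end{align*}
where, for fixed $L$ and $0<\ell<L$,
\begin{align*}
  \Phi(\ell)&=b_{n+1}\,\frac{\chi(\ell)}{\ell}\,\frac{\ell}{\beta(\ell)}-\frac{b_n-b_{n+1}}{L^{q+1}}\,\frac{L+q\ell}{\beta(\ell)},\\
  \chi(\ell)&=(L-\ell)^{-q}-L^{-q}-q\ell L^{-q-1}.
\end{align*}
The function $\chi$ is convex with $\chi(0)=\chi'(0)=0$, so $\chi(\ell)/\ell$ is nonnegative and increasing. So is $\ell/\beta(\ell)=(\ell/(1+(p-1)\ell))^{1/p}$. The logarithmic derivative of $(L+q\ell)/\beta(\ell)$ is at most $q/(L+q\ell)-q/\ell<0$. As $b_n\ge b_{n+1}\ge0$, the function $\Phi$ is nondecreasing, and~\eqref{eq:inter} follows.

\medskip
\emph{Step 2: Serving the agents with the least cumulative effort.} For $y\ge0$, let
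\[
  Q_i^yF(x)=e^{x_i-y}F(x^{i,y})+(1-e^{x_i-y})F(x^{i,\dagger})\qquad\text{if }x_i<y,
\]
and $Q_i^yF(x)=F(x)$ otherwise. This Markov operator lets agent $i$ work until he arrives or reaches the level $y$. Operators acting on different coordinates commute, and we put $Q^y=Q^y_1\cdots Q^y_N$. Note that $Q^0$ is the identity. For smooth $F$, active $i$, and $y$ different from the coordinates of $x$, differentiating the displayed formula gives
\begin{equation}\label{eq:comm}
  \cA_iQ^yF(x)=\1_{\{y<x_i\}}Q^y\cA_iF(x),\qquad
  \frac{d}{dy}Q^yF(x)=\sum_{j:\,x_j<y}Q^y\cA_jF(x).
\end{equation}
Define
\[
  U(x)=\sum_{j\text{ active}}\int_{x_j}^\infty Q^yu_j(x)\,dy.
\]
Since $u_j(x)\le b_0p^{1/p}e^{x_j/p}$, the $j$-th integrand is at most $b_0p^{1/p}e^{x_j-qy}$. Thus
\begin{equation}\label{eq:Ubound}
  0\le U(x)\le \frac{b_0p^{1/p}}{q}\sum_{j\text{ active}}e^{x_j/p},
\end{equation}
and clearly $U(x)=0$ if $n\ge k$. The integrands are continuous in $(x,y)$, and locally Lipschitz in $x$ with constants $O(e^{-qy})$. They are continuously differentiable in $x$ unless $y$ is a coordinate of $x$. By dominated convergence, $U$ is $C^1$ in the active coordinates and Leibniz' rule applies.

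Let $i$ be active. By the first identity in~\eqref{eq:comm}, the term $j=i$ contributes to $\cA_iU$ only through the lower limit of its integral, and
\[
  \cA_iU(x)=-Q^{x_i}u_i(x)+\sum_{j:\,x_j<x_i}\int_{x_j}^{x_i}Q^y\cA_iu_j(x)\,dy.
\]
Integrating the second identity over $[0,x_i]$ gives
\[
  Q^{x_i}u_i(x)=u_i(x)+\sum_{j:\,x_j<x_i}\int_{x_j}^{x_i}Q^y\cA_ju_i(x)\,dy.
\]
Consequently,
\begin{equation}\label{eq:sub}
  u_i(x)+\cA_iU(x)=\sum_{j:\,x_j<x_i}\int_{x_j}^{x_i}Q^y(\cA_iu_j-\cA_ju_i)(x)\,dy\ \ge\ 0.
\end{equation}
To see the sign, note that for $x_j<y<x_i$, the operator $Q^y$ averages over states with $i$-th coordinate $x_i$ and $j$-th coordinate $y$ or $\dagger$. In the first case~\eqref{eq:inter} applies, and in the second both terms vanish.

\medskip
\emph{Step 3: Verification.} Let $\zeta_m=m\wedge\inf\{t:\max_iX^i_{t\wedge\tau^i}\ge m\}$. An active agent arrives with intensity $\lambda^i$, so Dynkin's formula and~\eqref{eq:sub} give
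\begin{align*}
  U(0)&=EU(\mathbf X_{\zeta_m})-E\int_0^{\zeta_m}\sum_i\cA_iU(\mathbf X_t)\lambda^i_t\,dt\\
  &\le EU(\mathbf X_{\zeta_m})+E\int_0^\infty\sum_iu_i(\mathbf X_t)\lambda^i_t\,dt.
\end{align*}
As $X^i_{t\wedge\tau^i}\le Z^i$, we have $\zeta_m\to\infty$. By~\eqref{eq:Ubound}, $U(\mathbf X_{\zeta_m})$ is dominated by a multiple of the integrable variable $\sum_ie^{Z^i/p}$, and it vanishes once $\zeta_m\ge T$. Hence $EU(\mathbf X_{\zeta_m})\to0$.

Finally, starting from $x=0$, the active agents at level $y$ are those with $Z^j>y$, and they all have the coordinate $y$. Therefore
\[
  U(0)=\sum_{n<k}\frac{b_n}{(N-n)^q}\,E\int_{Z_{(n)}}^{Z_{(n+1)}}(N-n)\,a(y)^{1/p}\,dy=C,
\]
because $Z_{(n+1)}-Z_{(n)}$ is exponential with rate $N-n$ and independent of $Z_{(n)}$.
\end{proof}

It is convenient to verify all the mechanisms $\cM_j$ of Section~\ref{se:ranks} at once. The spacings $Z_{(n+1)}-Z_{(n)}$ are independent, and $Ee^{Z_{(l)}}=N/(N-l)$ for $l<N$. If $\cG_j$ is the $\sigma$-field generated by the spacings with $n\ge j$, it follows that
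\begin{equation}\label{eq:cond}
  a_n\big((Z_{(n+1)}-Z_{(j)})^+\big)=E[a(Z_{(n+1)})\,|\,\cG_j].
\end{equation}

\begin{lemma}\label{le:impl}
For $0\le j\le\min(k,N-1)$, $\cM_j$ is a public equilibrium with expected payments $K$ and delay $D_j$. It remains an equilibrium if arrivals can be concealed and claimed later. If $j=k$, then $R_1\ge\dots\ge R_k$.
\end{lemma}

\begin{proof}
We write $m=N-n$. For $n<j$, all functions are evaluated at $y=0$ and derivatives are read as zero. The functions $h_n$ and $V_n$ are nonincreasing and $O(e^{-qy})$, and they satisfy
\begin{equation}\label{eq:ode}
  V_n'+(m-1)(V_{n+1}-V_n)+(p-1)h_n=0,\qquad n<k.
\end{equation}
For $n<j$ this is the definition. For $n\ge j$ it is the backward equation for~\eqref{eq:V}, since $\nu_n(z)$ counts how many of $m-1$ independent unit exponentials lie below $z$.

\emph{Incentives.} Let agent $i$ use an arbitrary effort rule $\mu$ while the others follow~\eqref{eq:opt}. The index $Y$ depends on his effort only through his arrival. Let $M_t$ be the current value of $V_n(Y)$ while he is active, and his prize afterwards. This process is bounded. By~\eqref{eq:ode} and~\eqref{eq:R}, its drift before $\tau^i\wedge T$ is
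\[
  p\,h_n\mu_t-(p-1)h_n\lambda_n=c_n\big[p\lambda_n^{p-1}\mu_t-(p-1)\lambda_n^p\big]\le c_n\mu_t^p,
\]
with equality if $\mu_t=\lambda_n$. As $V_n\ge0$, his payoff is at most $V_0(0)$. If he follows~\eqref{eq:opt}, then $T<\infty$ a.s.\ and his payoff equals $V_0(0)$.

\emph{Budget and delay.} Take $\mu=0$. Then $M_t\to0$, since either the $k$-th arrival occurs or $Y_t\to\infty$. Hence
\[
  J^i=V_0(0)=E\int_0^\infty(p-1)c_{\hat n_t}(\hat\lambda^i_t)^p\,dt,
\]
so Lemma~\ref{le:rent} holds with equality. In equilibrium, the active agents have a common cumulative effort $X$. At time $T_{n+1}$, we have $X=Z_{(n+1)}$ and the index equals $y_{n+1}:=(Z_{(n+1)}-Z_{(j)})^+$. By~\eqref{eq:basic} and~\eqref{eq:cond},
\begin{align*}
  \sum_iEP^i&=E\int_0^T(N-n_t)\,c_{n_t}a(X_t)\lambda_{n_t}(Y_t)^p\,dt\\
  &=\sum_{n<k}E\big[a(Z_{(n+1)})h_n(y_{n+1})\big]=\sum_{n<k}E\big[(a_nh_n)(y_{n+1})\big]=K.
\end{align*}
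With $\eta=(K/C_j)^{1/q}$, definition~\eqref{eq:h} amounts to $m\,c_na_n\lambda_n^p=\eta w_n$. Therefore
\[
  D=\sum_{n<k}E\left[\frac{w_n}{(N-n)\lambda_n(y_{n+1})}\right]=\frac1\eta\sum_{n<k}E\big[(a_nh_n)(y_{n+1})\big]=\frac K\eta=D_j.
\]

\emph{Concealment.} Since $b_{n+1}\le b_n$ and $a_{n+1}\ge a_n$, we have for $m\ge2$ that
\begin{equation}\label{eq:hratio}
  h_{n+1}\le\Big(\frac m{m-1}\Big)^qh_n\le\Big(1+\frac q{m-1}\Big)h_n.
\end{equation}
Together with~\eqref{eq:ode}, $h_n'\le0$ and $pq=p-1$, this yields for all $n<k$ that
\begin{multline*}
  R_{n+1}'+(m-1)(R_{n+2}-R_{n+1})\\
  =p\big[h_n'+(m-1)(h_{n+1}-h_n)\big]-(p-1)h_n\le0.
\end{multline*}
Thus, the posted prize is a bounded supermartingale for an agent who holds back a success while his rivals keep working. It is optimal for him to claim at once, and the argument for incentives is unchanged. For $j=k$, the last display reads $R_{n+2}\le R_{n+1}$.
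\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.]
Consider a mechanism within the budget that has $D<\infty$, so that $T<\infty$ a.s. Let
\[
  K'=\sum_iE\int_0^{\tau^i\wedge T}c_{n_t}a(X^i_t)(\lambda^i_t)^p\,dt.
\]
Lemma~\ref{le:rent} shows that $K'\le K$, with strict inequality if some agent works after $\tau^i\wedge T$ with positive probability. By Proposition~\ref{pr:sched} and H\"older's inequality,
\[
  C\le\sum_iE\int_0^{\tau^i\wedge T}\Big(c_{n_t}a(X^i_t)(\lambda^i_t)^p\Big)^{1/p}\bigg(w_{n_t}\frac{e^{X^i_t}}{L_t}\bigg)^{q}dt\le (K')^{1/p}D^q.
\]
Hence $D\ge D^*$, and~(i) follows from Lemma~\ref{le:impl} with $j=0$.

Suppose that $D=D^*$. Then $K'=K$, so nobody works after $\tau^i\wedge T$. Equality in H\"older's inequality gives
\begin{equation}\label{eq:equal}
  c_{n_t}a(X^i_t)(\lambda^i_t)^p=\frac{K}{D^*}\,w_{n_t}\frac{e^{X^i_t}}{L_t}\qquad\text{a.e.\ on }\{t<\tau^i\wedge T\}.
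\end{equation}
Let $\psi(x)=\int_0^x(a(y)e^{-y})^{1/p}\,dy$. By~\eqref{eq:equal}, the time derivative of $\psi(X^i_t)$ is the same for all active agents. As $\psi$ is strictly increasing and $X^i_0=0$, their cumulative efforts coincide. Then $e^{X^i_t}/L_t=1/(N-n_t)$, and~\eqref{eq:equal} becomes $dX^i_t=\lambda_{n_t}(X^i_t)\,dt$. Since each $\lambda_n$ is Lipschitz, $X^i=Y$ until $\tau^i\wedge T$. This proves~(ii).
\end{proof}

\subsection{Proofs for Section~\ref{se:ranks}}

\begin{proof}[Proof of Theorem~\ref{th:ranks}.]
Part~(i) is contained in Lemma~\ref{le:impl}.

(ii) The $\sigma$-fields $\cG_j$ decrease in $j$. By~\eqref{eq:cond} and Jensen's inequality, each term of $C_{j}$ is at least the corresponding term of $C_{j-1}$, and the inequality is strict for $n=j-1$. Thus $D_{j-1}<D_j$.

For the upper bound, write $a(Z_{(n+1)})=1+A\zeta$, where $\zeta=\exp(Z_{(j\wedge(n+1))})$ is independent of $\cG_j$ and $A$ is $\cG_j$-measurable. Let
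\[
  \omega_m=\frac{(1-1/(pm))^p}{1-1/m}\ge1,\qquad \Omega=\prod_{m=N-j+1}^N\omega_m.
\]
Independence of the spacings gives $E\zeta\le\Omega\,(E\zeta^{1/p})^p$. As $u\mapsto(1+Au^p)^{1/p}$ is convex,
\[
  E\big[(1+A\zeta)^{1/p}\,\big|\,\cG_j\big]\ge\big(1+A(E\zeta^{1/p})^p\big)^{1/p}\ge\Omega^{-1/p}(1+A\,E\zeta)^{1/p}.
\]
Hence $C_j^p\le\Omega C^p$; that is, $D_j\le\Omega^{1/(p-1)}D^*$. Using $1-p^{1-l}\le(l-1)q$, we find
\[
  \log\omega_m=\sum_{l\ge2}\frac{1-p^{1-l}}{l\,m^l}\le\frac{q}{m(m-1)}.
\]
Summing over $m$ gives the exponential bound, since $q/(p-1)=1/p$. If $p=2$, Wallis' formula yields
\[
  \Omega\le\prod_{m\ge2}\frac{(2m-1)^2}{(2m-2)(2m)}=\frac4\pi.
\]

(iii) We keep the conventions from the proof of Lemma~\ref{le:impl}. Let $G_n(y)$ be the expected sum of the remaining prizes in equilibrium, when $n$ agents have arrived and the index is $y$. Then $G_0=K$, $G_k=0$ and
\begin{equation}\label{eq:G}
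  G_n'+m(R_{n+1}+G_{n+1}-G_n)=0.
\end{equation}
We first show that
\begin{equation}\label{eq:solvent}
  R_l+G_l\le K,\qquad 1\le l\le k,
\end{equation}
at $y=0$ if $l\le j$ and at all $y\ge0$ if $l>j$. For $l\le j$, \eqref{eq:G} gives $R_l+G_l=G_{l-1}\le K$, with equality for $l=1$.

Let $n\ge j$. The expected prize of an active agent is his value plus his expected cost of effort, so
\[
  G_n(y)=m\int_0^\infty(p-1+e^{-z})\,E\big[h_{n+\nu_n(z)}(y+z)\big]\,dz.
\]
Since $0\le-h_l'\le qh_l$, we obtain $0\le-G_n'\le mV_n$. Then~\eqref{eq:G} gives
\begin{equation}\label{eq:chain}
  R_{n+1}+G_{n+1}\le V_n+G_n.
\end{equation}
For $n=j$, the right-hand side is at most $V_j(0)+G_j(0)\le R_j+G_j(0)\le K$. To iterate~\eqref{eq:chain}, we need $V_{n+1}\le R_{n+1}$ for $n\ge j$. This follows if
\[
  d_n:=V_{n+1}-V_n-(p-1)h_n\le0,
\]
which is clear for $n=k-1$. Suppose that $d_{n+1}\le0$. Subtracting the equations~\eqref{eq:ode} for $n$ and $n+1$ and using~\eqref{eq:hratio}, we get
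\[
  d_n'-(m-1)d_n=-(m-2)d_{n+1}+(p-1)\big[mh_n-(m-1)h_{n+1}-h_n'\big]\ge0.
\]
So $e^{-(m-1)y}d_n(y)$ is nondecreasing with limit zero, whence $d_n\le0$. This proves~\eqref{eq:solvent}.

Let $y_l$ be the index at the $l$-th arrival, and set
\[
  F_l=K-G_l(y_l),\qquad\theta_l=R_l(y_l)/F_l.
\]
By~\eqref{eq:solvent} we have $\theta_l\in(0,1]$, and $\theta_1=1$. At time $T$, pay
\[
  K\theta_l\prod_{s=l+1}^k(1-\theta_s)
\]
to the $l$-th winner. These amounts are nonnegative and sum to $K$. If the remaining agents follow~\eqref{eq:opt}, the conditional expectation of $(1-\theta_s)F_s=K-G_s(y_s)-R_s(y_s)$ given the first $s-1$ arrivals is $F_{s-1}$. As $F_k=K$, the conditional expected payment of the $l$-th winner upon his arrival is $\theta_lF_l=R_l(y_l)$. This holds whatever his own earlier effort was, so every unilateral deviation has the same payoff as in $\cM_j$.
\end{proof}

The next lemma is a measurable version of the Ramsey argument in~\cite{MSM,CDFS}. Let $\Delta=\{t\in\R^k:0<t_1<\dots<t_k\}$.

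\begin{lemma}\label{le:ramsey}
Let $W$ be a Borel map from $\Delta$ to a compact set $\mathcal K\subset\R^d$, and let $t^*,\delta>0$. There are a clock $g$ and a point $\bar W\in\mathcal K$ such that
\[
  \mathcal N=\big\{t\in\Delta:\ t_k\le t^*,\ \|W(g(t_1),\dots,g(t_k))-\bar W\|_\infty>\delta\big\}
\]
has Lebesgue measure at most $\delta$.
\end{lemma}

\begin{proof}
Partition $\mathcal K$ into finitely many Borel sets of diameter at most $\delta$, and color $\Delta$ by their preimages. Fix an integer $m>k$. By the finite Ramsey theorem, there is $m'$ such that any $m'$ points of $(0,\infty)$ contain $m$ points whose increasing $k$-tuples all have the same color. By Lebesgue's density theorem, for almost every choice of $m'$ points, each of their increasing $k$-tuples is a density point of its own color. Hence there are disjoint compact intervals $I_1<\dots<I_m$ in $(0,\infty)$ and one color that fills at least the fraction $1-1/m$ of each box $I_{l_1}\times\dots\times I_{l_k}$ with $l_1<\dots<l_k$. Choose $\bar W$ in the corresponding cell of $\mathcal K$.

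Divide $[0,t^*]$ into $m$ equal intervals. Let $g$ be a piecewise linear clock that maps the central part of the $l$-th interval, of relative length $1-1/m$, affinely onto $I_l$. With probability at least $1-(k+k^2)/m$, a sample of $k$ independent uniform points of $[0,t^*]$ falls into $k$ distinct central parts. Given these parts, the image of the ordered sample is uniform on one of the boxes. So $\mathcal N$ has measure at most $(t^*)^k(1+k+k^2)/m$, and we take $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clock}.]
The second claim follows from Lemma~\ref{le:impl}. For the first, it suffices to consider symmetric equilibria with $D\le D_k$. In such an equilibrium, $T<\infty$ a.s., agents arrive in the order of the $Z^i$, and the common cumulative effort satisfies $X_{T_n}=Z_{(n)}$ for $n\le k$.

\medskip
\emph{Step 1: A first-order condition.} Let $\mu$ be the continuous function on $[0,Z_{(k)}]$ with $\mu(0)=0$ and
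\[
  \mu'=-\phi,\qquad\text{where}\quad\phi=(\bar a_n-\mu)/p\quad\text{on }(Z_{(n)},Z_{(n+1)}].
\]
Set $M^i=(\mu+\phi)(Z^i)$ if $Z^i\le Z_{(k)}$, and $M^i=\mu(Z_{(k)})$ otherwise. Both $|\mu(x)|$ and $|\phi(x)|$ are bounded by a constant times $e^{x/p}$. Thus $M^i$ is an integrable function of $(Z^1,\dots,Z^N)$. It does not depend on the contract, the clock or the equilibrium. We claim that
\begin{equation}\label{eq:foc}
  E[P^iM^i]=E\int_0^{\tau^i\wedge T}\bar a_{n_t}c_{n_t}\lambda_t^p\,dt.
\end{equation}
Fix $x^*>0$ and define bounded functions of the history by $\mu_0=0$ and
\[
  d\mu_t=-\phi_t\lambda_t\,dt,\qquad \phi_t=\frac{\bar a_{n_t}-\mu_t}{p}\1_{\{t\le T,\ X_t\le x^*\}}.
\]
For small $|\eps|$, let agent $i$ exert $\lambda_t(1+\eps\mu_t+\eps\phi_t)/(1+\eps\mu_t)$ until $\tau^i\wedge T$. His conditional survival function becomes $S_t(1+\eps\hat\mu_t)$. The new law of $\xi$ and the arrival times therefore has the density $1+\eps M^i_*$ with respect to the old one, where $M^i_*=\mu_{\tau^i}+\phi_{\tau^i}$ if $\tau^i\le T$ and $M^i_*=\mu_T$ otherwise. His payoff is
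\[
  E[P^i(1+\eps M^i_*)]-E\int_0^{\tau^i\wedge T}c_{n_t}\lambda_t^p\,\frac{(1+\eps\mu_t+\eps\phi_t)^p}{(1+\eps\mu_t)^{p-1}}\,dt.
\]
Its derivative at $\eps=0$ must vanish, so
\[
  E[P^iM^i_*]=E\int_0^{\tau^i\wedge T}(\mu_t+p\phi_t)\,c_{n_t}\lambda_t^p\,dt.
\]
Here $\mu_t+p\phi_t=\bar a_{n_t}$ as long as $X_t\le x^*$. Now let $x^*\to\infty$. Dominated convergence applies on the left because $P^i\le K$, and on the right because $E\int_0^{\tau^i\wedge T}e^{X_t}\lambda_t^p\,dt<\infty$ by Lemma~\ref{le:rent}. This proves~\eqref{eq:foc}.

\medskip
\emph{Step 2: Comparison with an ordinal contract.} We have
\[
  \mu(Z_{(n+1)})-\bar a_n=(\mu(Z_{(n)})-\bar a_n)\,e^{(Z_{(n+1)}-Z_{(n)})/p}.
\]
The two factors are independent, and the second has mean $pm/(pm-1)$ for $m=N-n$. Induction gives $E\mu(Z_{(n)})=1-N/(N-n)$ for $n\le k$. The list $\sigma$ is independent of the order statistics. If $i$ has rank $n+1\le k$, it follows that
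\[
  E[M^i|\sigma]=q\Big(1-\frac N{N-n-1}\Big)+\frac{\bar a_n}p=1,
\]
and otherwise $E[M^i|\sigma]=1-N/(N-k)<0$. Hence $\sum_iE[\bar W^i(\sigma)M^i]\le K$ for every contract $\bar W$ that depends only on $\sigma$. Summing~\eqref{eq:foc} over $i$, we obtain
\[
  E\int_0^T(N-n_t)\bar a_{n_t}c_{n_t}\lambda_t^p\,dt\le K+\mathcal E,\qquad \mathcal E:=\sum_iE\big[|P^i-\bar W^i(\sigma)|\,|M^i|\big].
\]
With $T_0=0$, we have $E\int_{T_n}^{T_{n+1}}(N-n)\lambda_t\,dt=1$ for $n<k$. H\"older's inequality then yields
\begin{equation}\label{eq:ordinal}
  C_k=E\int_0^T\big((N-n_t)\bar a_{n_t}c_{n_t}\lambda_t^p\big)^{1/p}w_{n_t}^q\,dt\le(K+\mathcal E)^{1/p}D^q.
\end{equation}

\medskip
\emph{Step 3: Choice of the clock.} View $W$ as a map from $\Delta$ to the compact set of contracts depending only on $\sigma$. Choose $g$, $\bar W$ and $\mathcal N$ by Lemma~\ref{le:ramsey}. Let $\underline c$ and $\underline w$ be the minima of $c_n$ and $w_n$ over $n<k$, and let $\Lambda>0$. The total expected cost of effort is at most $K$. By~\eqref{eq:basic}, the probability that $\lambda_{T_n}>\Lambda$ for some $n\le k$ is thus at most $K\Lambda^{1-p}/\underline c$. On the complementary event, $(T_1,\dots,T_k)$ has a density bounded by $(N\Lambda)^k$. Therefore, the probability that $\max_i|P^i-\bar W^i(\sigma)|>\delta$ is at most
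\[
  \frac{D_k}{\underline w\,t^*}+\frac{K}{\underline c\,\Lambda^{p-1}}+(N\Lambda)^k\delta.
\]
This bound holds for all the equilibria under consideration. Choose $t^*$ and $\Lambda$ large, and then $\delta$ small. Since payments are bounded and the $M^i$ are fixed integrable variables, $\mathcal E$ becomes uniformly as small as we wish. The claim now follows from~\eqref{eq:ordinal}.
\end{proof}

\subsection{Proofs for Section~\ref{se:mf}}

\begin{proof}[Proof of Theorem~\ref{th:mf}.]
For $\kappa>0$ and $r\in[0,1)$, let
\[
  \varphi(r)=\min_{\lambda>0}\frac{1}{\lambda}\left[f(\lambda)+\frac{H(\lambda)+\kappa}{1-r}\right].
\]
The minimum is attained, as the objective tends to infinity at $0$ and $\infty$, and $\varphi$ is increasing. The first-order condition is
\[
  \Psi(\lambda,r):=\lambda^2f''(\lambda)-rH(\lambda)=\kappa.
\]
For $r\le\alpha$, assumption~\eqref{eq:f} gives $\partial_\lambda\Psi=\lambda f''(\lambda)(2-r+\gamma(\lambda))>0$. In particular, $\lambda^2f''$ is increasing. Since $f''$ is integrable at zero, this implies $\Psi(0+,r)=0$. As a minimizer exists for every $\kappa$, the map $\Psi(\cdot,r)$ is a bijection of $(0,\infty)$. The minimizer is thus unique and $C^1$ in $(r,\kappa)$. It increases in $r$, and it increases strictly from $0$ to $\infty$ in $\kappa$. This yields the existence and uniqueness of $\kappa$ and $\lambda^*$. By Fubini's theorem and $\lambda f'=f+H$,
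\[
  B=\int_0^\alpha\frac1{\lambda^*}\left[f(\lambda^*)+\frac{H(\lambda^*)}{1-r}\right]dr=\int_0^\alpha\varphi(r)\,dr-\kappa\bar T.
\]

(i) Let $0<t'\le\bar T$, and let $\alpha_i$ be the probability that $\tau^i\le t'$. By~\eqref{eq:basic}, we have $E\int_0^{\tau^i\wedge t'}e^{X^i_t}\,dt=t'$. Lemma~\ref{le:rent} then gives
\begin{align*}
  EP^i+\kappa t'&\ge E\int_0^{\tau^i\wedge t'}\Big[f(\lambda^i_t)+e^{X^i_t}\big(H(\lambda^i_t)+\kappa\big)\Big]dt\\
  &\ge E\int_0^{\tau^i\wedge t'}\varphi(1-e^{-X^i_t})\lambda^i_t\,dt\\
  &=E\big[\varphi(1-e^{-Z^i});\,\tau^i\le t'\big]\ \ge\ \int_0^{\alpha_i}\varphi(r)\,dr.
\end{align*}
The last step holds because $1-e^{-Z^i}$ is uniform and $\varphi$ is increasing. The right-hand side is convex and increasing in $\alpha_i$. If the average of the $\alpha_i$ is at least $\alpha$, the per capita payment is therefore at least $B+\kappa(\bar T-t')$.

(ii) The choice of $\kappa$ gives $\rho(\bar T)=\alpha$. Let $v(r)$ be the integral in the definition of $R^*$. For $t<\bar T$ and $r=\rho(t)$,
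\[
  -\frac d{dt}v(\rho(t))=H(\lambda^*(r))=\max_{\lambda\ge0}\big\{\lambda(R^*(r)-v(r))-f(\lambda)\big\},
\]
and the maximum is attained at $\lambda^*(r)$. Moreover, $v(\alpha)=0$ and nothing is paid from $\bar T$ on. The verification argument of Lemma~\ref{le:impl} shows that $\lambda^*\1_{[0,\alpha)}$ is optimal.

(iii) We have $R^*(\alpha-)=f'(\lambda^*(\alpha))>0$. Implicit differentiation gives
\begin{equation}\label{eq:lprime}
  \frac{d\lambda^*}{dr}=\frac{H}{\lambda^*f''\,(2-r+\gamma)}.
\end{equation}
Substituting this into $dR^*/dr=f''\,d\lambda^*/dr-H/((1-r)\lambda^*)$ yields~\eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:shape}.]
As $f''$ is constant near $0$ and near $\infty$, the cost satisfies~\eqref{eq:f}. Since $\Psi(\cdot,\alpha)>0$, we have $H<\lambda^2f''/\alpha$. By~\eqref{eq:lprime}, $\log\lambda^*$ thus varies by at most $s$ on $[0,\alpha]$. The equation for $\bar T$ forces $\lambda^*$ to take the value $\lambda_0$. Hence $\gamma(\lambda^*)\equiv-1-\delta$, and the claim follows from~\eqref{eq:slope}.
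\end{proof}

\end{document}
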